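\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rinf}{\overline{\R}}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Sg}{\mathfrak S}
\newcommand{\ball}{\mathbb B}
\newcommand{\B}{$\mathrm B_\phi$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
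\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On Bregman cocoercivity and finite-point\\ characterizations of relative smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function that is smooth relative to a distance-generating function (dgf) satisfies a Bregman cocoercivity inequality. Themelis and Wang conjectured the converse for Legendre and 1-coercive dgfs, and proved it in the absence of subgradients at boundary points. We prove the conjecture for every dgf, as part of a Bregman version of the Baillon--Haddad theorem. We then consider values and gradients that are given only on a subset of the domain. If the Ma--Trudinger--Wang curvature of the dgf is negative at a single point, then for every $k$ there are finite data that can be interpolated on any $k$ points but not on all of them. For regular dgfs this gives a dichotomy: either cocoercivity characterizes relative smoothness on every subset, or no system of conditions on a bounded number of points does. In dimension at least two, the second alternative holds for every strongly convex $C^4$ dgf with full domain other than a quadratic.

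\medskip\noindent
\textbf{Keywords.} Bregman distance, relative smoothness, cocoercivity, interpolation, Ma--Trudinger--Wang condition.

\noindent
\textbf{AMS subject classifications.} 26B25, 47H05, 49N15, 52A35, 90C25.
\end{abstract}

\tableofcontents

\section{Introduction}

A differentiable convex function $f:\R^n\to\R$ has a 1-Lipschitz gradient if and only if it satisfies the \emph{cocoercivity inequality}
\begin{equation}\label{eq:Ecoco}
 D_f(\bar x,x)\coloneqq f(\bar x)-f(x)-\ip{\nabla f(x)}{\bar x-x}
 \ge\tfrac12\norm{\nabla f(x)-\nabla f(\bar x)}^2
 \qquad\forall x,\bar x\in\R^n .
\end{equation}
This is one form of the Baillon--Haddad theorem \cite{BH}. The characterization survives restriction to subsets: values and gradients prescribed on any set come from such a function exactly when they satisfy \eqref{eq:Ecoco} on that set \cite{THG,ALM}. Exact performance estimation of first-order methods rests on this second fact.

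In \emph{relative smoothness} \cite{BBT,LFN}, the role of $\frac12\norm\cdot^2$ is taken by a convex function $\phi$ with domain $X$. One calls $f$ \emph{\B-smooth} if it is differentiable on $\Omega\coloneqq\interior X$ and $\phi-f$ is convex on $\Omega$. For Legendre and 1-coercive $\phi$, Dragomir, Even, and Hendrikx \cite[Lem.~3]{DEH} showed that convex \B-smooth functions obey the \emph{\B-cocoercivity inequality}
\begin{equation}\label{eq:Bcoco}
 D_f(\bar x,x)\ge D_{\phi^*}\bigl(\nabla\phi(\bar x)+\nabla f(x)-\nabla f(\bar x),\,\nabla\phi(\bar x)\bigr)
 \qquad\forall x,\bar x\in\Omega .
\end{equation}
This paper examines how much of the Euclidean theory holds for \eqref{eq:Bcoco}.

\subsection*{Two questions on cocoercivity}
\addcontentsline{toc}{subsection}{Two questions on cocoercivity}

The first question is whether \eqref{eq:Bcoco} implies \B-smoothness. The best result we know is due to Themelis and Wang \cite[Thm.~4.10]{TW}, who build on the dualities of \cite{LTP,LP}. For Legendre and 1-coercive $\phi$, they prove that \B-smoothness of a convex function is equivalent to each of three properties: a generalized conjugacy formula, anisotropic strong convexity of the conjugate, and an \emph{extended} version of \eqref{eq:Bcoco} that includes subgradients at the boundary of $X$. They deduce that \eqref{eq:Bcoco} suffices when $\dom\partial f\subseteq\Omega$, and conjecture that this restriction can be removed.

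The second question is what characterizes \B-smoothness when values and gradients are known only on a subset of $\Omega$. Exact conditions on pairs of points are known for the Shannon entropy on the orthant \cite[Ch.~5]{Dra} and on the simplex \cite{AO}. They are also known when $\phi$ is not fixed but is interpolated together with $f$ \cite{DTAB}. For general $\phi$ the Euclidean proof breaks down, because a maximum of shifted copies of $\phi^*$ need not be anisotropically strongly convex \cite[Sec.~5]{LTP}. This does not exclude a better pairwise inequality, or exact conditions on three or more points at a time.

\subsection*{Contribution}
\addcontentsline{toc}{subsection}{Contribution}

Theorem~\ref{thm:BH} proves the conjecture of \cite{TW}. It also removes Legendreness and 1-coercivity from all the equivalences of \cite[Thm.~4.10]{TW}, and adds two characterizations that involve no values of $f$. The proof is short.

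Most of the work goes into the second question. Theorem~\ref{thm:main} assumes that the weak Ma--Trudinger--Wang (MTW) condition \cite{MTW} fails at one point. For every $N\ge1$ it produces data on $2N+2$ points that no convex \B-smooth function interpolates, although the data on any $2N+1$ of these points can be interpolated. The dgf and the dimension stay fixed as $N$ grows. Hence, for regular dgfs, if \eqref{eq:Bcoco} is not exact on all subsets then no strengthening of it on a bounded number of points is exact (Corollary~\ref{cor:dichotomy}). The obstruction covers the quartic dgf of \cite{BSTV}, the Fermi--Dirac entropy, and the log-determinant barrier. For $n\ge2$ it covers every nonquadratic strongly convex $\phi\in C^4(\R^n)$ (Corollary~\ref{cor:rigid}).

\subsection*{Paper organization}
\addcontentsline{toc}{subsection}{Paper organization}

Section~\ref{sec:prelim} formulates cocoercivity for general dgfs and for data on subsets. Sections~\ref{sec:whole} and~\ref{sec:subsets} treat the first and the second question, respectively. Section~\ref{sec:conclusion} lists what remains open.

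\subsection*{Notation}
\addcontentsline{toc}{subsection}{Notation}

We write $\Rinf=\R\cup\{\pm\infty\}$, $h^*$ for the Fenchel conjugate of $h$, and $\partial h$ for its convex subdifferential. Partial derivatives are $\partial_k,\partial_{kl},\dots$, and $e_1,\dots,e_n$ is the standard basis. For a symmetric matrix $\Lambda$, $\norm\Lambda$ is the spectral norm and $\Lambda^\dagger$ is the pseudoinverse. A convex function $h$ is \emph{Legendre} if it is essentially smooth and essentially strictly convex \cite[Sec.~26]{Roc}, and \emph{1-coercive} if $h(x)/\norm x\to\infty$ as $\norm x\to\infty$.

\section{Preliminaries on first-order data}\label{sec:prelim}

The following assumption holds throughout. Any further requirement on $\phi$ is stated where it is used.

\begin{center}
\fbox{\parbox{0.85\linewidth}{%
$\phi:\R^n\to\Rinf$ is a dgf: it is proper, lower semicontinuous (lsc), and convex, the set $X\coloneqq\dom\phi$ has nonempty interior $\Omega$, and $\phi$ is differentiable on $\Omega$.}}
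\end{center}

\subsection{Convex analysis}

Let $\F_\phi$ be the set of functions $f:\Omega\to\R$ such that $f$ and $\phi-f$ are convex. Its members are differentiable, since the nonempty sets $\partial f(x)$ and $\partial(\phi-f)(x)$ add up to $\{\nabla\phi(x)\}$. As in \cite{TW}, lower semicontinuity of $f:X\to\Rinf$ is understood relative to $X$, and $\tilde f$ is the extension of $f$ by $\infty$ outside $X$.

\begin{fact}[{\cite[Lem.~2.16]{TW}}]\label{fact:ext}
If $f:X\to\Rinf$ is proper, lsc, and convex, then $\tilde f^{**}=f$ on $X$.
\end{fact}

\begin{fact}[{\cite[Cor.~13.3.1 and Thm.~26.5]{Roc}}]\label{fact:Leg}
If $\phi$ is Legendre and 1-coercive, then $\phi^*$ is finite and differentiable on $\R^n$, and $\nabla\phi:\Omega\to\R^n$ is a bijection with inverse $\nabla\phi^*$.
\end{fact}

For a general dgf, $\phi^*$ need not be differentiable. We therefore use, for $x\in\Omega$ and $v\in\R^n$,
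\begin{equation}\label{eq:Delta}
\begin{aligned}
 \Delta(x,v)&\coloneqq\phi^*(\nabla\phi(x)+v)-\phi^*(\nabla\phi(x))-\ip vx\\
 &=\sup_{u\in X}\bigl\{\ip v{u-x}-D_\phi(u,x)\bigr\}\in[0,\infty].
\end{aligned}
\end{equation}
The second line follows from $\phi(x)+\phi^*(\nabla\phi(x))=\ip{\nabla\phi(x)}x$. By concavity, the supremum does not change if it is taken over $\Omega$. In the setting of Fact~\ref{fact:Leg} one has $\Delta(x,v)=D_{\phi^*}(\nabla\phi(x)+v,\nabla\phi(x))$.

\subsection{Fields on subsets of the domain}

\begin{definition}[fields]\label{def:field}
A \emph{field} on a nonempty set $S\subseteq\Omega$ is a family $(\alpha_x,\xi_x)_{x\in S}$ in $\R\times\R^n$. It is \emph{interpolable} if some $f\in\F_\phi$ has $f(x)=\alpha_x$ and $\nabla f(x)=\xi_x$ for all $x\in S$. It is \emph{cocoercive} if
\[
 \alpha_{\bar x}-\alpha_x-\ip{\xi_x}{\bar x-x}\ge\Delta(\bar x,\xi_x-\xi_{\bar x})\qquad\forall x,\bar x\in S .
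\]
Its \emph{lower} and \emph{upper models} at $x$ are $\ell_x\coloneqq\alpha_x+\ip{\xi_x}{\cdot-x}$ and $q_x\coloneqq\ell_x+D_\phi(\cdot,x)$.
\end{definition}

The next lemma isolates the computation behind \cite[Lem.~3]{DEH}.

\begin{lemma}[ordering of the models]\label{lem:models}
For a field on $S$, a point $\bar x\in S$, and an affine function $\ell$ with gradient $\xi$,
\begin{equation}\label{eq:models}
 \inf_X(q_{\bar x}-\ell)=\inf_\Omega(q_{\bar x}-\ell)=\alpha_{\bar x}-\ell(\bar x)-\Delta(\bar x,\xi-\xi_{\bar x}).
\end{equation}
Hence a field is cocoercive iff $\ell_x\le q_{\bar x}$ for all $x,\bar x\in S$, and every interpolable field is cocoercive.
\end{lemma}
\begin{proof}
We have $q_{\bar x}(u)-\ell(u)=\alpha_{\bar x}-\ell(\bar x)-\ip{\xi-\xi_{\bar x}}{u-\bar x}+D_\phi(u,\bar x)$, so \eqref{eq:models} follows from \eqref{eq:Delta}. An interpolant $f$ satisfies $\ell_x\le f\le q_{\bar x}$ on $\Omega$, by the gradient inequalities for $f$ and $\phi-f$.
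\end{proof}

\section{Cocoercivity on the whole domain}\label{sec:whole}

\subsection{A Bregman Baillon--Haddad theorem}

When $\phi$ is Legendre and 1-coercive, statements (a)--(e) below are those of \cite[Thm.~4.10]{TW}, and ``(e) $\Rightarrow$ (a)'' is the conjecture. When $\phi=\frac12\norm\cdot^2$, (f) says that $\nabla f$ is firmly nonexpansive and (g) says that it is nonexpansive.

\begin{theorem}[\B-smoothness is equivalent to cocoercivity]\label{thm:BH}
Let $\phi$ be any dgf, and let $f:X\to\Rinf$ be proper, lsc, and convex with $\dom f\cap\Omega\ne\emptyset$. The following are equivalent, where $v$ stands for $\nabla f(x)-\nabla f(\bar x)$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f$ is \B-smooth.
\item $\dom f=X$ and $f=\phi-G^*(-\,\cdot)$ on $\Omega$, where $G(\eta)\coloneqq\sup_{\xi\in\dom\tilde f^*}\{\phi^*(\xi-\eta)-\tilde f^*(\xi)\}$.
\item $f$ is differentiable on $\Omega$, and for all $\bar x\in\Omega$ and $(x,\xi)\in\gph\partial f$,
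\[
 f(\bar x)-f(x)-\ip\xi{\bar x-x}\ge\Delta(\bar x,\xi-\nabla f(\bar x)).
\]
\item For all $\xi,\bar\xi\in\R^n$ and $\bar x\in\partial\tilde f^*(\bar\xi)\cap\Omega$,
\begin{equation}\label{eq:astrong}
 \tilde f^*(\xi)\ge\tilde f^*(\bar\xi)+\phi^*(\xi-\bar\xi+\nabla\phi(\bar x))-\phi^*(\nabla\phi(\bar x)).
\end{equation}
\item $f$ is differentiable on $\Omega$, and $D_f(\bar x,x)\ge\Delta(\bar x,v)$ for all $x,\bar x\in\Omega$.
\item $f$ is differentiable on $\Omega$, and $\ip v{x-\bar x}\ge\Delta(\bar x,v)+\Delta(x,-v)$ for all $x,\bar x\in\Omega$.
\item $f$ is differentiable on $\Omega$, and $\Delta(\bar x,v)\le D_\phi(\bar x,x)$ for all $x,\bar x\in\Omega$.
\end{enumerate}
In \textup{(e)--(g)} it is enough that every point of $\Omega$ has a neighborhood in which the inequality holds.
\end{theorem}

\begin{proof}
We first show that (a) is equivalent to
\begin{equation}\label{eq:upper}
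 f\le q\coloneqq f(\bar x)+\ip{\bar\xi}{\cdot-\bar x}+D_\phi(\cdot,\bar x)\ \text{ on }X
 \qquad\text{for all }\bar x\in\Omega,\ \bar\xi\in\partial f(\bar x).
\end{equation}
Under (a), $f\le q$ holds on $\Omega$ by convexity of $\phi-f$. For $u\in X$ and $t\in(0,1]$ the point $u_t=u+t(\bar x-u)$ lies in $\Omega$, so $f(u_t)\le(1-t)q(u)+tq(\bar x)$. Lower semicontinuity gives $f(u)\le q(u)$.

Conversely, assume \eqref{eq:upper}. The relative interior of $\dom f$ meets the open set $\Omega$, so at least one pair $(\bar x,\bar\xi)$ exists, and therefore $\dom f=X$. Then $\partial f(\bar x)\ne\emptyset$ at every $\bar x\in\Omega$, and the corresponding $\phi-q$ is an affine minorant of $\phi-f$ on $X$ that is exact at $\bar x$. Thus $f|_\Omega\in\F_\phi$, which is (a).

\begin{itemize}[leftmargin=*]
\item ``(a) $\Rightarrow$ (c)'' The affine function $\ell=f(x)+\ip\xi{\cdot-x}$ satisfies $\ell\le f\le q$ on $X$. Apply \eqref{eq:models}.

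\item ``(c) $\Rightarrow$ (e) $\Rightarrow$ (f)'' Restrict (c) to $x\in\Omega$ to get (e). Add (e) to its copy with $x$ and $\bar x$ exchanged to get (f).

\item ``(a) $\Rightarrow$ (g)'' We know that (a) implies (e), and it also implies $D_f\le D_\phi$ on $\Omega\times\Omega$.

\item ``(f) $\Rightarrow$ (a)'' and ``(g) $\Rightarrow$ (a)'' Put $s=\ip v{x-\bar x}$. Testing the supremum in \eqref{eq:Delta} at the other point of the pair gives
\[
 \Delta(\bar x,v)\ge s-D_\phi(x,\bar x)
 \quad\text{and}\quad
 \Delta(x,-v)\ge s-D_\phi(\bar x,x).
\]
Inserting both bounds in (f), or the first one in (g), yields
\[
 s\le D_\phi(x,\bar x)+D_\phi(\bar x,x)=\ip{\nabla\phi(x)-\nabla\phi(\bar x)}{x-\bar x}.
\]
So $\nabla(\phi-f)$ is monotone and $\phi-f$ is convex on $\Omega$. If (e), (f), or (g) holds only locally, this argument shows that $\phi-f$ is locally convex, hence convex, on $\Omega$.

\item ``(a) $\Leftrightarrow$ (d)'' For $\bar x\in\Omega$, Fact~\ref{fact:ext} shows that $\bar x\in\partial\tilde f^*(\bar\xi)$ iff $\bar\xi\in\partial f(\bar x)$. In that case $\tilde f^*(\bar\xi)=\ip{\bar\xi}{\bar x}-f(\bar x)$, so that
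\begin{equation}\label{eq:qstar}
 q^*(\xi)=\ip\xi{\bar x}-f(\bar x)+\Delta(\bar x,\xi-\bar\xi)
\end{equation}
is the right-hand side of \eqref{eq:astrong}. As $q$ is proper, lsc, and convex on $\R^n$, the inequality $\tilde f^*\ge q^*$ is equivalent to $\tilde f^{**}\le q$. By Fact~\ref{fact:ext}, (d) is therefore equivalent to \eqref{eq:upper}.

\item ``(a) $\Leftrightarrow$ (b)'' Both statements imply $\dom f=X$, so $h\coloneqq\phi-f$ is finite on $X$. Exchanging two suprema, as in Toland duality \cite{Tol}, gives
\[
 G(\eta)=\sup_{u\in X}\ \sup_{\xi\in\dom\tilde f^*}\bigl\{\ip{\xi-\eta}u-\phi(u)-\tilde f^*(\xi)\bigr\}
 =\sup_{u\in X}\bigl\{-\ip\eta u-h(u)\bigr\}=\tilde h^*(-\eta).
\]
Thus (b) says that $h=\tilde h^{**}$ on $\Omega$, which implies (a). Conversely, by \eqref{eq:upper}, at each point of $\Omega$ the function $\tilde h$ has an exact affine minorant, so $h=\tilde h^{**}$ there.\qedhere
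\end{itemize}
\end{proof}

\begin{example}[dgfs that are not 1-coercive or not Legendre]
The Burg entropy $\phi(x)=-\sum_i\ln x_i$ is not 1-coercive. For it, $\Delta(x,v)=-\sum_i(x_iv_i+\ln(1-x_iv_i))$ if all $x_iv_i<1$, and $\Delta(x,v)=\infty$ otherwise.

The restriction of $\frac12\norm\cdot^2$ to a closed convex set $X\ne\R^n$ with nonempty interior is not Legendre. For it, $\Delta(x,v)=\frac12\norm v^2-\frac12\dist(x+v,X)^2$. The distance term cannot in general be dropped from (e), since \eqref{eq:Ecoco} can fail for smooth convex functions on open convex sets \cite{Dro}.
\end{example}

\subsection{Dense sets and auxiliary points}

No regularity has to be assumed in advance for cocoercivity to be sufficient. As a consequence, every dgf has an exact interpolation criterion once arbitrarily many auxiliary points are allowed. This is in the spirit of the extension-based view of interpolation in \cite{RH}.

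\begin{proposition}\label{prop:aux}
Let $\phi$ be any dgf, and consider a field on $S\subseteq\Omega$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $S$ is dense in $\Omega$, the field is interpolable iff it is cocoercive.
\item In general, the field is interpolable iff every nonempty finite $T\subseteq\Omega$ carries a cocoercive field that agrees with it on $T\cap S$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases necessity follows from Lemma~\ref{lem:models}.
\begin{itemize}[leftmargin=*]
\item ``(i)'' The convex function $f\coloneqq\sup_{x\in S}\ell_x$ satisfies $\ell_x\le f\le q_x$ for all $x\in S$. It is therefore finite on $\Omega$ and has the prescribed values and gradients. Each $\phi-q_x$ is affine on $\Omega$, so $h\coloneqq\sup_{x\in S}(\phi-q_x)$ is convex. Moreover $h\le\phi-f$, with equality on $S$. Both sides are continuous on $\Omega$, so they coincide and $f\in\F_\phi$.

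\item ``(ii)'' Fix $x_0\in S$. For $x\in S$ let $K_x=\{(\alpha_x,\xi_x)\}$. For $x\in\Omega\setminus S$ let $K_x$ be the set of $(\alpha,\xi)$ with $\alpha\ge\ell_{x_0}(x)$ and $\alpha+\ip\xi{\cdot-x}\le q_{x_0}$. This set is closed, and it is bounded because $q_{x_0}$ is bounded near $x$. It is nonempty by the assumption for $T=\{x_0,x\}$. Each cocoercivity inequality defines a closed subset of the compact space $\prod_{x\in\Omega}K_x$. Applying the assumption to finite sets $T\ni x_0$ shows that these subsets have the finite intersection property. A point in all of them is a cocoercive extension of the field to $\Omega$, and (i) applies.\qedhere
\end{itemize}
\end{proof}

\section{Cocoercivity on arbitrary subsets}\label{sec:subsets}

\subsection{The interpolation number and curvature}

We now ask for criteria that look at a bounded number of data points at a time.

\begin{definition}[interpolation number]
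The \emph{interpolation number} $k(\phi)$ is the least $k$ with the following property: a field on a finite set is interpolable whenever all its restrictions to at most $k$ points are. If there is no such $k$, then $k(\phi)=\infty$.
\end{definition}

Always $k(\phi)\ge2$, with equality if all cocoercive fields are interpolable. More generally, suppose that interpolability is equivalent to some system of conditions, each involving the data at no more than $k$ points. A field whose $k$-point restrictions are interpolable satisfies all of these conditions, so $k(\phi)\le k$. Thus $k(\phi)=\infty$ excludes every such system, whatever its form.

If $\phi$ is $C^4$ near $x$ and $\nabla^2\phi(x)\succ0$, we set
\[
 \Sg(x;w,d)\coloneqq\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\ip{\nabla^2\phi(x+td)^{-1}w}{w}.
\]
Up to a positive factor, this is the curvature introduced in \cite{MTW}, computed for the transport cost $-\phi^*(\xi-\eta)$.

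\begin{definition}[regular dgfs and the MTW condition]
A dgf is \emph{regular} if it is Legendre, 1-coercive, and $C^4$ on $\Omega$ with $\nabla^2\phi\succ0$. It satisfies the \emph{MTW condition} if $\Sg(x;w,d)\ge0$ for all $x\in\Omega$ and all $w,d$ with $\ip wd=0$.
\end{definition}

The case of nonnegative curvature follows by combining two known tools. One is Loeper's maximum principle \cite{Loe}, which we derive by the method of \cite{KM} and \cite[Ch.~12]{Vil}. The other is the convex hull of the upper models, used in the Euclidean case in \cite{THG,ALM}. We give the details for completeness.

\begin{lemma}[nonnegative curvature]\label{lem:MTW}
If $\phi$ is regular and satisfies the MTW condition, then every cocoercive field is interpolable.
\end{lemma}
\begin{proof}
We first show that $\Theta_v(x)\coloneqq\phi^*(\nabla\phi(x)+v)-\phi^*(\nabla\phi(x))$ is quasiconvex on $\Omega$ for every $v$. Let $x_t=x_0+td$, $t\in[0,1]$, be a segment in $\Omega$ with $d\ne0$. Put $\eta_t=\nabla\phi(x_t)$, $y_t=\nabla\phi^*(\eta_t+v)\in\Omega$, and $\rho(t)=\Theta_v(x_t)$. Then
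\[
 \rho'=\ip{y_t-x_t}{\dot\eta_t},\qquad
 \rho''=\Gamma_t(y_t)-\Gamma_t(x_t),\qquad
 \Gamma_t(y)\coloneqq\ip{\nabla^2\phi(y)^{-1}\dot\eta_t}{\dot\eta_t}+\ip y{\ddot\eta_t}.
\]
Since $\dot\eta_t=\nabla^2\phi(x_t)d$ and $\ddot\eta_t=\nabla^3\phi(x_t)[d,d,\cdot]$, we have $\nabla\Gamma_t(x_t)=0$. Taylor's formula gives
\[
 \rho''(t)=\int_0^1(1-s)\,\Sg\bigl(x_t+s(y_t-x_t);\dot\eta_t,y_t-x_t\bigr)\,\mathrm ds .
\]
The vector $y_t-x_t$ is the sum of $\rho'\dot\eta_t/\norm{\dot\eta_t}^2$ and a vector orthogonal to $\dot\eta_t$, and $\Sg$ is a quadratic form in its last argument. The MTW condition and compactness therefore give $\rho''\ge-C|\rho'|$ on $[0,1]$ for some $C$. So $e^{Ct}\rho'$ is nondecreasing wherever it is positive. Once positive, $\rho'$ thus stays positive, and $\rho$ is quasiconvex.

By Proposition~\ref{prop:aux}(ii) it suffices to treat a cocoercive field on a finite set $S$. Let $g\coloneqq\max_{x\in S}q_x^*$ and $f\coloneqq g^*$. Conjugating $\ell_x\le q_{\bar x}$ shows that $q_x^*\le g\le\ell_x^*$, hence $\ell_x\le f\le q_x$ for all $x\in S$. So $f$ is finite on $\Omega$ and matches the field.

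Let $z\in\Omega$ and $\bar\xi\in\partial f(z)$. Then $z\in\partial g(\bar\xi)$ is a convex combination of the points $z_x\coloneqq\nabla q_x^*(\bar\xi)\in\Omega$, where $x$ ranges over the indices with $q_x^*(\bar\xi)=g(\bar\xi)$. Each $q_x^*$ is a translate of $\phi^*$ plus a constant. Taking the maximum over those indices, we get
\[
 g(\bar\xi+v)-g(\bar\xi)\ge\max_x\Theta_v(z_x)\ge\Theta_v(z)\qquad\forall v\in\R^n .
\]
By \eqref{eq:qstar}, conjugation turns this into $f\le f(z)+\ip{\bar\xi}{\cdot-z}+D_\phi(\cdot,z)$. Hence $\phi-f$ has an exact affine minorant at every $z\in\Omega$, and $f|_\Omega\in\F_\phi$.
\end{proof}

The Euclidean case supplies a cutoff that we need later.

\begin{lemma}[cutoff of a saddle]\label{lem:cutoff}
Let $n\ge2$. For every ball $\ball\subset\R^n$ there is $W\in C_c^\infty(\R^n)$ with $W(x)=\frac14(x_1^2-x_2^2)$ on $\ball$ and $\norm{\nabla^2W}\le\frac12$ on $\R^n$.
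\end{lemma}
\begin{proof}
Take $\phi=\frac12\norm\cdot^2$. The functions $f_\infty=\frac14\norm\cdot^2$ and $f_0=f_\infty+\frac14(x_1^2-x_2^2)$ belong to $\F_\phi$. Prescribe the values and gradients of $f_0$ at the points $x$ with $\dist(x,\ball)\le1$, and those of $f_\infty$ at the points $y$ with $\norm y\ge R$. For a mixed pair, both cocoercivity inequalities have the form $\frac14\norm y^2\ge\frac18\norm y^2+O(\norm y)$, so they hold if $R$ is large. Let $f$ be an interpolant, and let $W$ be the convolution of $f-f_\infty$ with a radial mollifier supported in the unit ball. Convexity of $f$ and $\phi-f$ gives the Hessian bound. The values on $\ball$ are unchanged because $x_1^2-x_2^2$ is harmonic.
\end{proof}

\subsection{A planar staircase}\label{sec:stairs}

The obstruction will be carried by a tree of segments, along which convexity of $f$ and of $\phi-f$ pass information from one end to the other. We call these segments \emph{beams}, after the grillages that arise in the duality theory of Euclidean Hessian bounds \cite{BB}.

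For $i\in\Z$ let $o_i=(12i,12i)$. The beams and their \emph{elongations} are
\begin{align*}
 V_i&=o_i+\{0\}\times[-4,12], & \hat V_i&=o_i+\{0\}\times[-5,14],\\
 V_i'&=o_i+\{4\}\times[-1,0], & \hat V_i'&=o_i+\{4\}\times[-2,2],\\
 H_i&=o_i+[-12,4]\times\{0\}, & \hat H_i&=o_i+[-14,5]\times\{0\},\\
 H_i'&=o_i+[0,1]\times\{-4\}, & \hat H_i'&=o_i+[-2,2]\times\{-4\}.
\end{align*}
Distinct beams meet only at the \emph{joints}
\begin{align*}
 o_i&\in V_i\cap H_i, & c_i&\coloneqq o_i+(0,12)\in V_i\cap H_{i+1},\\
 r_i&\coloneqq o_i+(4,0)\in V_i'\cap H_i, & s_i&\coloneqq o_i+(0,-4)\in V_i\cap H_i',
\end{align*}
and elongation creates no new intersections. The intersection graph is thus a tree. It consists of the path $\dots,H_i,V_i,H_{i+1},\dots$, with $V_i'$ attached to $H_i$ and $H_i'$ attached to $V_i$. The reflection $\sigma(x_1,x_2)=(-x_2,-x_1)$ exchanges vertical and horizontal beams, and likewise their elongations.

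\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.17,font=\small]
 \draw[thick] (0,-4)--(0,12);
 \draw[thick] (0,12)--(16,12)--(16,11);
 \draw[thick] (13,8)--(12,8)--(12,24);
 \draw[thick] (12,24)--(28,24)--(28,23);
 \draw[thick] (25,20)--(24,20)--(24,36);
 \draw[thick] (24,36)--(40,36);
 \foreach \x/\y in {0/6,16/11,13/8,28/23,25/20,30/36} \fill (\x,\y) circle (0.4);
 \node[left] at (0,1) {$V_0$};
 \node[above] at (5,12) {$H_1$};
 \node[left] at (12,19) {$V_1$};
 \node[above] at (18,24) {$H_2$};
 \node[left] at (24,30) {$V_2$};
 \node[above] at (35,36) {$H_3$};
 \node[above left] at (0,12) {$c_0$};
 \node[above left] at (12,24) {$c_1$};
 \node[above left] at (24,36) {$c_2$};
 \node[above left] at (12,12) {$o_1$};
 \node[above right] at (16,12) {$r_1$};
 \node[left] at (12,8) {$s_1$};
\end{tikzpicture}
\caption{The subtree $\T_2$ and its six marked points.}\label{fig:tree}
\end{figure}

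The next lemma solves the linear problem to which Theorem~\ref{thm:main} will be reduced.

\begin{lemma}[splitting of $\frac14x_1^2x_2^2$]\label{lem:split}
There are $g^+,g^-\in C^\infty(\R^2)$ with $g^++g^-=\frac14x_1^2x_2^2$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $a^+\coloneqq\partial_{22}g^+$ is nonnegative, vanishes on the vertical beams, and is positive outside their elongations;
\item $a^-\coloneqq\partial_{11}g^-$ is nonnegative, vanishes on the horizontal beams, and is positive outside their elongations.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to find smooth $a^\pm$ with the stated sign properties and
\begin{equation}\label{eq:ab}
 \partial_{11}a^++\partial_{22}a^-=1 .
\end{equation}
Indeed, choose a smooth $g$ with $\partial_{22}g=a^+$. By \eqref{eq:ab}, the function $\frac12x_2^2-\partial_{11}g-a^-$ is annihilated by $\partial_{22}$. It can therefore be written as $\beta_0''(x_1)+\beta_1''(x_1)x_2$ with smooth $\beta_0,\beta_1$. Then $g^+=g+\beta_0(x_1)+\beta_1(x_1)x_2$ and $g^-=\frac14x_1^2x_2^2-g^+$ are as required.

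\emph{Profiles in $x_1$.} Fix a smooth convex $m:\R\to\R$ with $m(t)=\max\{t,0\}$ for $|t|\ge\frac12$. Convexity gives $0\le m(t)-\max\{t,0\}\le\frac14$. Put
\[
 A_1(t)=\tfrac12t^2,\qquad A_2(t)=\tfrac12(t+12)^2-12m(t+6),\qquad A_3(t)=A_2(t)-4m(t-2).
\]
These functions are nonnegative, with zero sets $\{0\}$, $\{-12,0\}$, and $\{-12,0,4\}$, respectively. To see this, note that each equals half the squared distance to the stated set, except possibly within $\frac12$ of $-6$ or $2$. There the correction is at most $3$ or $1$, respectively, while half the squared distance is at least $\frac{121}8$ or $\frac98$.

\emph{Profiles in $x_2$.} Choose smooth $\zeta_1,\zeta_2,\zeta_3\ge0$, compactly supported in $(0,8)$, $(-5,-1)$, and $(-2,2)$, respectively, such that $\sum_{i\in\Z}\sum_k\zeta_k(t-12i)=1$. This is possible because the translates of these intervals by $12\Z$ cover $\R$. Necessarily $\zeta_3=1$ near $0$. Define $B_1\ge0$ by $B_1''=\zeta_2+\zeta_3$ and $B_1(0)=B_1'(0)=0$.

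For $p\in\{0,2\}$ define $Z_p\ge0$ by $Z_p''=\zeta_3$ and $Z_p(p)=Z_p'(p)=0$. Then
\[
 Z_0(t)-Z_2(t)=\int_0^2(t-s)\zeta_3(s)\,\mathrm ds=\lambda(t-t_0)
\]
with $\lambda>0$, $t_0\in(0,2)$, and $Z_0(t_0)>0$. For small $\delta>0$ let $B_2(t)=Z_0(t)-\lambda\delta\,m((t-t_0)/\delta)$. This function differs from $\min\{Z_0,Z_2\}$ only where $|t-t_0|<\delta/2$, and by at most $\lambda\delta/4$. Hence $B_2\ge0$, $B_2(0)=0$, and $B_2=0$ on $[2,\infty)$. Moreover, $\nu\coloneqq\zeta_3-B_2''$ is nonnegative and supported in $(0,2)$.

\emph{Assembly.} Define the nonnegative functions
\begin{align*}
 a_0(x)&=\textstyle\sum_{k=1}^3A_k(x_1)\zeta_k(x_2)+4m(x_1-2)\nu(x_2),\\
 b_0(x)&=12m''(x_1+6)B_1(x_2)+4m''(x_1-2)B_2(x_2).
\end{align*}
In $\partial_{11}a_0+\partial_{22}b_0$ all terms containing $m''$ cancel, and what remains is $\sum_k\zeta_k(x_2)$.

At heights in $(0,8)$ the only vertical beam is $V_0$. At heights in $(-5,-1)$ only $V_{-1}$ and $V_0$ occur, and at heights in $(-2,2)$ only $V_{-1}$, $V_0$, and $V_0'$. So $a_0$ vanishes on every vertical beam. Among the horizontal beams, the strip $|x_1+6|\le\frac12$ meets only $H_0$, and the strip $|x_1-2|\le\frac12$ meets only $H_0$ and $H_1$. Since $B_1(0)=B_2(0)=B_2(12)=0$, the function $b_0$ vanishes on every horizontal beam.

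The locally finite sums $a=\sum_ia_0(\cdot-o_i)$ and $b=\sum_ib_0(\cdot-o_i)$ inherit these vanishing properties and satisfy $\partial_{11}a+\partial_{22}b=1$. Suppose that $a(x)=0$, and choose $i,k$ with $\zeta_k(x_2-12i)>0$. Then $A_k(x_1-12i)=0$, which places $x$ on $\hat V_{i-1}\cup\hat V_i\cup\hat V_i'$. Therefore $a^+=\frac12(a+b\circ\sigma)$ and $a^-=\frac12(b+a\circ\sigma)$ have the required signs and satisfy \eqref{eq:ab}.
\end{proof}

For $N\ge1$, let $\T_N$ be the subtree formed by $V_0$, $H_{N+1}$, and $V_i,V_i',H_i,H_i'$ for $1\le i\le N$. It has $2N+2$ leaves, and each of its other beams has three neighbors. We mark one point on each leaf (Figure~\ref{fig:tree}):
\[
 (0,6)\in V_0,\qquad o_{N+1}-(6,0)\in H_{N+1},\qquad o_i+(4,-1)\in V_i',\qquad o_i+(1,-4)\in H_i' .
\]
Call these points $p_1,\dots,p_{2N+2}$. Each lies on exactly one elongated beam.

\begin{lemma}[releasing one marked point]\label{lem:release}
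For each $j$ there is $\gamma_j\in C^\infty(\R^2)$ such that $\partial_{22}\gamma_j=1$ on all elongated vertical beams, $\partial_{11}\gamma_j=-1$ on all elongated horizontal beams, and $\gamma_j(p_i)=0$, $\nabla\gamma_j(p_i)=0$ for all $i\ne j$.
\end{lemma}
\begin{proof}
We assign to each elongated beam a quadratic polynomial of its running coordinate, with second derivative $1$ if the beam is vertical and $-1$ if it is horizontal. Two coefficients are free. Root $\T_N$ at the leaf containing $p_j$. On every other leaf, take the polynomial with a double zero at the marked point. Then proceed toward the root. Each remaining beam of $\T_N$ has at most two children and meets them at distinct joints, so its polynomial can be chosen to agree with theirs at these joints. Finally, treat the beams outside $\T_N$ in order of increasing graph distance from $\T_N$. Each of them has only one value to match.

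The resulting function on the union of the elongated beams has a smooth extension near every point. Near a joint, add the two polynomials, one in $x_1$ and one in $x_2$, and subtract their common value. Near any other point of an elongated beam, use its polynomial. Glue these extensions with a partition of unity that has only one nonzero member near each marked point.
\end{proof}

\subsection{Negative curvature excludes finite-point characterizations}

The next theorem makes only a local assumption on $\phi$. Its conclusion has a precedent in Whitney's extension problem, where Fefferman and Klartag \cite{FK} showed that the finiteness principle fails with a constant close to one.

\begin{theorem}[minimal obstructions of unbounded size]\label{thm:main}
Let $\phi$ be a dgf that is $C^4$ near $\bar x\in\Omega$, with $\nabla^2\phi(\bar x)\succ0$. Suppose that $\Sg(\bar x;w,d)<0$ for some $w,d$ with $\ip wd=0$. Then, for every $N\ge1$, every neighborhood of $\bar x$ contains $2N+2$ points carrying a field that is not interpolable, but whose restriction to any $2N+1$ of the points is interpolable. In particular, $k(\phi)=\infty$.
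\end{theorem}

\begin{proof}
The assumption forces $w,d\ne0$ and $n\ge2$. We identify $\R^2$ with the span of $e_1,e_2$, and regard functions on $\R^2$ as functions on $\R^n$ that do not depend on $x_3,\dots,x_n$. The sign $+$ refers to vertical beams and the sign $-$ to horizontal ones. Accordingly, we put $e_+=e_2$, $\partial_+=\partial_2$, $e_-=e_1$, and $\partial_-=\partial_1$.

\medskip\noindent
\emph{Step 1: normalization.}
Interpolability is invariant under affine changes of variables and under adding an affine function to $\phi$. The substitution $x=\bar x+Ay$ replaces $(w,d)$ by $(A^\top w,A^{-1}d)$ and preserves both $\Sg$ and $\ip wd$. After also rescaling $w$ and $d$, we may assume that $\bar x=0$, $\phi(0)=0$, $\nabla\phi(0)=0$, $\nabla^2\phi(0)=I$, $w=e_1$, and $d=e_2$.

Let $P$ and $Q$ be the homogeneous cubic and quartic terms of the Taylor expansion of $\phi$ at $0$. Expanding $\nabla^2\phi(te_2)^{-1}$ to second order in $t$ gives
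\begin{equation}\label{eq:kappa}
 \kappa\coloneqq-\Sg(0;e_1,e_2)=\partial_{1122}Q-2\sum_{k=1}^n(\partial_{12k}P)^2>0 .
\end{equation}
Put $\phi_\varepsilon=\varepsilon^{-2}\phi(\varepsilon\,\cdot)$. As $\varepsilon\searrow0$,
\begin{equation}\label{eq:phieps}
 \nabla^2\phi_\varepsilon=I+\varepsilon\nabla^2P+\varepsilon^2\nabla^2Q+o(\varepsilon^2)
\end{equation}
uniformly on bounded sets. The map $f\mapsto\varepsilon^{-2}f(\varepsilon\,\cdot)$ is a bijection from $\F_\phi$ onto $\F_{\phi_\varepsilon}$. It is thus enough to construct the field for $\phi_\varepsilon$, for all small $\varepsilon$, on points that stay bounded.

\medskip\noindent
\emph{Step 2: splitting the Taylor terms.}
Write $I=\Lambda^++\Lambda^-$, where
\[
 \Lambda^+=\diag(1,0,\tfrac12,\dots,\tfrac12),\qquad\Lambda^-=\diag(0,1,\tfrac12,\dots,\tfrac12).
\]
The kernel of $\Lambda^\pm$ is spanned by $e_\pm$. Write $P=P^++P^-$ by giving to $P^+$ the monomials divisible by $x_1^2$, giving to $P^-$ those divisible by $x_2^2$, and sharing all others equally. Then $\partial_\pm^2P^\pm=0$. Hence the vector $\nabla\partial_\pm P^\pm$ and the quadratic form
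\[
 \Sigma^\pm\coloneqq\ip{(\Lambda^\pm)^\dagger\nabla\partial_\pm P^\pm}{\nabla\partial_\pm P^\pm}
\]
are constant in the direction $e_\pm$. Direct differentiation gives
\[
 \partial_{11}\Sigma^+=2(\partial_{112}P)^2+\sum_{k\ge3}(\partial_{12k}P)^2,\qquad
 \partial_{22}\Sigma^-=2(\partial_{122}P)^2+\sum_{k\ge3}(\partial_{12k}P)^2 .
\]
By \eqref{eq:kappa}, the quartic form $Q-\frac12x_2^2\Sigma^+-\frac12x_1^2\Sigma^--\frac\kappa4x_1^2x_2^2$ has no term in $x_1^2x_2^2$. Each of its monomials has degree at most one in $x_2$ or in $x_1$, so it equals $R^++R^-$ with $\partial_\pm^2R^\pm=0$. With $g^\pm$ and $a^\pm$ from Lemma~\ref{lem:split}, put
\[
 Q^+=R^++\tfrac12x_2^2\Sigma^++\kappa g^+,\qquad Q^-=R^-+\tfrac12x_1^2\Sigma^-+\kappa g^- .
\]
Then
\begin{equation}\label{eq:Qpm}
 Q^++Q^-=Q\qquad\text{and}\qquad\partial_\pm^2Q^\pm=\Sigma^\pm+\kappa a^\pm .
\end{equation}

\medskip\noindent
\emph{Step 3: a family of splittings of $\phi_\varepsilon$.}
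The choices in this step do not depend on $\varepsilon$. Let $\ball$ be a closed ball whose interior contains the beams of $\T_N$, and let $W$ be given by Lemma~\ref{lem:cutoff} for $\ball$. Let $\ball'\supseteq\ball$ be a closed ball containing the support of $W$, and let $W'$ be given by the same lemma for $\ball'$. Fix $\chi\in C_c^\infty(\R^n)$ with $\chi=1$ near $\ball'$.

By Lemmas~\ref{lem:split} and~\ref{lem:release}, $\pm\partial_\pm^2\gamma_j=1$ on the zero set of $a^\pm\ge0$. By compactness there are $\tau,\mu>0$ such that
\begin{equation}\label{eq:margin}
 \kappa a^\pm\pm\tau\partial_\pm^2\gamma_j\ge3\mu\quad\text{on }\ball',\text{ for all }j\text{ and both signs.}
\end{equation}
Choose $c\in(0,1)$ with $\frac c{1-c}\Sigma^\pm\le\mu$ on $\ball'$, and put $W_c=(1-c)W'+cW$. The matrices $M^\pm\coloneqq\frac12I\pm\nabla^2W_c$ satisfy
\begin{equation}\label{eq:M}
 M^\pm=\Lambda^\pm\ \text{on }\ball,\qquad
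 M^\pm\succeq(1-c)\Lambda^\pm\ \text{on }\ball',\qquad
 M^\pm\succeq\tfrac c2I\ \text{outside }\ball'.
\end{equation}
For $\theta\in C^\infty(\R^n)$ define
\[
 F^\pm_\varepsilon[\theta]\coloneqq\tfrac12\phi_\varepsilon\pm\Bigl(W_c+\chi\cdot\bigl(\tfrac\varepsilon2(P^+-P^-)+\tfrac{\varepsilon^2}2(Q^+-Q^-)+\varepsilon^2\theta\bigr)\Bigr).
\]
These two functions add up to $\phi_\varepsilon$. By \eqref{eq:phieps},
\begin{equation}\label{eq:HessF}
 \nabla^2F^\pm_\varepsilon[\theta]=M^\pm+\varepsilon\nabla^2P^\pm+\varepsilon^2\nabla^2(Q^\pm\pm\theta)+o(\varepsilon^2)\quad\text{uniformly on }\ball',
\end{equation}
with a remainder that does not depend on $\theta$. Finally, let $\theta_0=\frac\mu2(x_1^2-x_2^2)$, so that $\pm\partial_\pm^2\theta_0=-\mu$.

\medskip\noindent
\emph{Step 4: a field that is not interpolable.}
We tilt the beams to compensate for the cubic terms. On a beam $E$ of $\T_N$ with direction $e_\pm$, the vector $z_E\coloneqq-(\Lambda^\pm)^\dagger\nabla\partial_\pm P^\pm$ is constant. Choose affine maps $\iota_E:E\to\R^n$ with
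\[
 \iota_E(x+te_\pm)=\iota_E(x)+t\,d_E,\qquad d_E\coloneqq e_\pm+\varepsilon z_E,
\]
that agree at the joints and fix $p_1$. This can be done one beam at a time, because $\T_N$ is a tree. Write $x^\varepsilon$ for the image of a point $x$ of a beam. Then $x^\varepsilon=x+O(\varepsilon)$ uniformly, so the tilted beams lie in $\ball$ and the points $p_i^\varepsilon$ are distinct for small $\varepsilon$.

\emph{Our field consists of the values and gradients of $F^+_\varepsilon[\theta_0]$ at $p_1^\varepsilon,\dots,p_{2N+2}^\varepsilon$.}

Recall that $\Lambda^\pm e_\pm=0$ and that $\partial_\pm^2P^\pm$ vanishes identically. By \eqref{eq:Qpm}, \eqref{eq:M}, and \eqref{eq:HessF}, uniformly for $x\in E$,
\begin{align*}
 \ip{\nabla^2F^\pm_\varepsilon[\theta_0](x^\varepsilon)\,d_E}{d_E}
 &=\varepsilon^2\Bigl(\ip{\Lambda^\pm z_E}{z_E}+2\ip{z_E}{\nabla\partial_\pm P^\pm}+\partial_\pm^2(Q^\pm\pm\theta_0)\Bigr)(x)+o(\varepsilon^2)\\
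 &=\varepsilon^2\bigl(\Sigma^\pm-2\Sigma^\pm+\Sigma^\pm+\kappa a^\pm-\mu\bigr)(x)+o(\varepsilon^2)\\
 &=-\mu\varepsilon^2+o(\varepsilon^2),
\end{align*}
where the last line uses $a^\pm=0$ on $E$. For small $\varepsilon$, therefore, $F^+_\varepsilon[\theta_0]$ is strictly concave along the tilted vertical beams, and $F^-_\varepsilon[\theta_0]$ is strictly concave along the tilted horizontal beams.

Suppose that $f\in\F_{\phi_\varepsilon}$ interpolates the field. On the beams of $\T_N$ define
\[
 u(x)\coloneqq\bigl(f-F^+_\varepsilon[\theta_0]\bigr)(x^\varepsilon)=\bigl(F^-_\varepsilon[\theta_0]-(\phi_\varepsilon-f)\bigr)(x^\varepsilon).
\]
Then $u$ is strictly convex on each vertical beam and strictly concave on each horizontal beam. At each marked point it vanishes together with its derivative along the beam. The leaves thus give
\begin{equation}\label{eq:signs}
 u(c_0)>0,\qquad u(r_i)>0,\quad u(s_i)<0\quad(1\le i\le N),\qquad u(c_N)<0 .
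\end{equation}
Let $1\le i\le N$ and assume $u(c_{i-1})>0$. On $H_i$ the joint $o_i$ lies between $c_{i-1}$ and $r_i$, so concavity gives $u(o_i)>0$. On $V_i$ it lies between $s_i$ and $c_i$, so convexity and $u(s_i)<0$ give $u(c_i)>0$. By induction $u(c_N)>0$, which contradicts \eqref{eq:signs}.

\medskip\noindent
\emph{Step 5: every proper restriction is interpolable.}
Fix $j$. Take functions $\chi_i\in C_c^\infty(\R^n)$ with disjoint supports and $\chi_i=1$ near $p_i$, and put
\[
 \gamma_j^\varepsilon\coloneqq\gamma_j-\sum_{i\ne j}\chi_i\cdot\bigl(\gamma_j(p_i^\varepsilon)+\ip{\nabla\gamma_j(p_i^\varepsilon)}{\cdot-p_i^\varepsilon}\bigr).
\]
For small $\varepsilon$, this function and its gradient vanish at $p_i^\varepsilon$ for all $i\ne j$. Since $p_i^\varepsilon\to p_i$, Lemma~\ref{lem:release} also gives $\gamma_j^\varepsilon-\gamma_j\to0$ in $C^2(\R^n)$. Let $F^\pm\coloneqq F^\pm_\varepsilon[\theta_0+\tau\gamma_j^\varepsilon]$. Then $F^+$ matches the field at every $p_i^\varepsilon$ with $i\ne j$, and $F^++F^-=\phi_\varepsilon$. It remains to show that $F^+$ and $F^-$ are convex.

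On $\ball'$, \eqref{eq:M} and \eqref{eq:HessF} give
\[
 \nabla^2F^\pm\succeq(1-c)\Lambda^\pm+\varepsilon\nabla^2P^\pm+\varepsilon^2\nabla^2\bigl(Q^\pm\pm\theta_0\pm\tau\gamma_j\bigr)+o(\varepsilon^2).
\]
Split the matrix on the right into blocks according to $e_\pm$ and its orthogonal complement. The block on the complement tends uniformly to a positive definite matrix, namely that block of $(1-c)\Lambda^\pm$. The off-diagonal block is $\varepsilon\nabla\partial_\pm P^\pm+O(\varepsilon^2)$. The remaining diagonal entry is $\varepsilon^2(\Sigma^\pm+\kappa a^\pm-\mu\pm\tau\partial_\pm^2\gamma_j)+o(\varepsilon^2)$. The Schur complement is therefore
\[
 \varepsilon^2\Bigl(\kappa a^\pm\pm\tau\partial_\pm^2\gamma_j-\mu-\tfrac c{1-c}\Sigma^\pm\Bigr)+o(\varepsilon^2)\ \ge\ \mu\varepsilon^2+o(\varepsilon^2),
\]
by \eqref{eq:margin} and the choice of $c$. Thus $\nabla^2F^\pm\succ0$ on $\ball'$ for small $\varepsilon$.

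Let $K$ be a compact set containing the supports of $W_c$ and $\chi$. On $K\setminus\ball'$, \eqref{eq:phieps} and \eqref{eq:M} give $\nabla^2F^\pm\succeq(\frac c2-O(\varepsilon))I\succ0$. Outside $K$ we have $F^\pm=\frac12\phi_\varepsilon$. So $F^+$ and $F^-$ are locally convex, hence convex, on $\varepsilon^{-1}\Omega$, and $F^+\in\F_{\phi_\varepsilon}$. There are finitely many indices $j$, so Steps 4 and 5 hold together for all sufficiently small $\varepsilon$.
\end{proof}

\begin{remark}[other relative bounds]
For real numbers $L_0<L_1$, the map $f\mapsto(f-L_0\phi)/(L_1-L_0)$ is a bijection from the functions with $f-L_0\phi$ and $L_1\phi-f$ convex onto $\F_\phi$. Theorem~\ref{thm:main} therefore holds for each of these classes. This includes relatively smooth functions that are relatively strongly convex ($L_0>0$) or possibly nonconvex ($L_0=-L_1$).
\end{remark}

\subsection{A dichotomy and its consequences}

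\begin{corollary}[two points or no finite number]\label{cor:dichotomy}
For a regular dgf $\phi$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item on every subset of $\Omega$, cocoercive fields are interpolable;
\item $k(\phi)<\infty$;
\item $\phi$ satisfies the MTW condition.
\end{enumerate}
In particular, $k(\phi)\in\{2,\infty\}$.
\end{corollary}
\begin{proof}
Statement (a) gives $k(\phi)=2$ by Lemma~\ref{lem:models}. The implication ``(b) $\Rightarrow$ (c)'' is Theorem~\ref{thm:main}, and ``(c) $\Rightarrow$ (a)'' is Lemma~\ref{lem:MTW}.
\end{proof}

Analyses of Bregman methods often assume that the dgf is strongly convex with full domain. In this class only Euclidean geometries have a finite interpolation number.

\begin{corollary}[strongly convex dgfs]\label{cor:rigid}
Let $n\ge2$, and let $\phi\in C^4(\R^n)$ be strongly convex. Then $k(\phi)<\infty$ iff $\phi$ is a quadratic polynomial.
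\end{corollary}
\begin{proof}
Such a $\phi$ is regular, and quadratics have $\Sg=0$. Conversely, let $k(\phi)<\infty$. If $\ip wd=0$, the function $t\mapsto\ip{\nabla^2\phi(x+td)^{-1}w}w$ is convex on $\R$ by Corollary~\ref{cor:dichotomy}. It is bounded by strong convexity, so it is constant. Differentiating at $t=0$ with $w=\nabla^2\phi(x)e$ gives
\[
 \nabla^3\phi(x)[d,e,e]=0\qquad\text{whenever }\ip{\nabla^2\phi(x)e}d=0 .
\]
Hence the cubic form $e\mapsto\nabla^3\phi(x)[e,e,e]$ is constant on the ellipsoid $\ip{\nabla^2\phi(x)e}e=1$, which is connected. The form is odd, so it vanishes. Thus $\nabla^3\phi\equiv0$.
\end{proof}

\begin{example}[dgfs with $k(\phi)=\infty$]
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item The quartic dgf $\frac14\norm x^4+\frac12\norm x^2$ of \cite{BSTV} falls under Corollary~\ref{cor:rigid}.
\item The Fermi--Dirac entropy $\sum_i(x_i\ln x_i+(1-x_i)\ln(1-x_i))$ has inverse Hessian $\diag(x_i(1-x_i))$. Hence $\Sg(x;e_1+e_2,e_1-e_2)=-4$.
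\item The barrier $\phi(Y)=-\ln\det Y$ on positive definite matrices of order at least two is not 1-coercive, but Theorem~\ref{thm:main} applies. Here $\ip{\nabla^2\phi(Y)^{-1}w}w=\tr(YwYw)$. Take $w=e_1e_2^\top+e_2e_1^\top$ and $d=e_1e_1^\top-e_2e_2^\top$, which are orthogonal. At $Y=I+td$ the trace equals $2(1-t^2)$, so $\Sg(I;w,d)=-4$.
\end{enumerate}
\end{example}

\begin{example}[importance of the assumptions in Corollary~\ref{cor:rigid}]
For $n=1$ the MTW condition always holds. The dgf $\sum_i\bigl(x_i\operatorname{arsinh}x_i-\sqrt{1+x_i^2}\bigr)$ is regular with full domain, but not strongly convex. Its inverse Hessian $\diag\bigl(\sqrt{1+x_i^2}\bigr)$ has convex entries, so $k(\phi)=2$. The entropy $\sum_{i=0}^nx_i\ln x_i$, with $x_0\coloneqq1-\sum_{i\ge1}x_i$, is regular and strongly convex, but its domain is a simplex. Its inverse Hessian is $\diag(x)-xx^\top$, so $\Sg(x;w,d)=-2\ip wd^2$ and again $k(\phi)=2$, in agreement with \cite{AO}.
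\end{example}

\section{Conclusion}\label{sec:conclusion}

On the interior of the domain, and on any dense subset of it, Bregman cocoercivity characterizes convex relatively smooth functions for every dgf. On general subsets, and for regular dgfs, it is exact whenever any criterion on a bounded number of points is exact. For the quartic, Fermi--Dirac, and log-determinant geometries there is no such criterion.

Three questions remain open here. The dichotomy uses four derivatives, and we do not know whether a less regular dgf can have $2<k(\phi)<\infty$. Theorem~\ref{thm:main} concerns the exact smoothness constant, and does not determine by how much that constant must grow for data that pass all $k$-point tests to become interpolable. Finally, a quantitative form of Proposition~\ref{prop:aux}(ii) would tell how many auxiliary points a performance estimation problem needs to reach a given accuracy.

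\end{document}
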